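# Recognizing the Approximate-KKT Solutions of Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bueno, Haeser and Rojas showed that a solution of a Generalized Nash Equilibrium Problem (GNEP) need not satisfy the Approximate-KKT (AKKT) condition. We ask whether one can tell which solutions do. For smooth shared constraints, we prove that AKKT can fail only when a coalition of players blocks the solution. The converse holds for a single convex analytic constraint. When each player has one quadratic constraint besides affine ones, we characterize AKKT by a theorem of the alternative that can be checked in polynomial time. For objectives with Lipschitz gradients, it also gives the exact growth rate of the multipliers.

With two shared convex quadratic constraints and linear objectives, recognition becomes complete for the existential theory of the reals. It is already this hard to distinguish games in which every solution is AKKT from games in which the KKT residual is at least one everywhere. Reaching residual 1/2 may require multipliers that are doubly exponential in the number of players. For quadratic data, we obtain a complexity dichotomy in terms of the numbers of players and constraints.

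**Key words:** Generalized Nash Equilibrium Problems, Approximate-KKT conditions, Strong equilibrium, Existential theory of the reals, Stopping criteria.

## 1 Introduction

We study games with $N$ players in which player $v$ chooses $x^v\in\mathbb R^{n_v}$ and, given the choices $x^{-v}$ of the others, solves

$$\min_{x^v} f^v(x^v,x^{-v})\quad\text{s.t.}\quad g^v(x^v,x^{-v})\le 0.\tag{1.1}$$

The functions $f^v:\mathbb R^n\to\mathbb R$ and $g^v:\mathbb R^n\to\mathbb R^{m_v}$, with $n=\sum_v n_v$, are continuously differentiable. A point is *feasible* if it satisfies all constraints. It is a *solution* if, in addition, no player has a better feasible choice.

The constraints are *shared* if $g^1=\dots=g^N=g$. The game is *player convex* if $f^v$ and $g^v$ are convex in $x^v$ for each $v$. It is *jointly convex* if, moreover, the constraints are shared and convex in $x$. We call it *quadratic* if all its functions are polynomials of degree at most two.

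Every local minimizer of a nonlinear program is a limit of points whose KKT residual tends to zero [1]. This is the AKKT condition, and it justifies the usual stopping test. Augmented Lagrangian methods for games use the same test [6, 14]. However, Bueno, Haeser and Rojas [6, Example 5.1] observed that in the jointly convex game

$$\text{Player } v=1,2:\qquad \min_{x^v} x^v\quad\text{s.t.}\quad \tfrac12(x^1-x^2)^2\le0,\tag{1.2}$$

every feasible point is a solution and none is AKKT. They also proved that AKKT holds at solutions when the constraints have a certain separable form, and at variational equilibria of jointly convex games [6, Theorems 5.1 and 5.3]. The theory was later carried over to quasi-equilibrium problems [5], and further stationarity conditions for games are studied in [15]. To our knowledge, no checkable necessary and sufficient criterion has been given, even for one quadratic constraint.

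This suggests a question that does not arise in optimization: *given a solution, can one tell whether it is an AKKT point?* Our answers are the following.

1. For shared constraints, convex or not, a solution that is not AKKT is blocked by a coalition. In particular, when each objective depends only on the player's own variables, every strong equilibrium is AKKT. For one shared convex analytic constraint, blocking is the exact criterion.
2. If each player has at most one active constraint that is not affine, and it is quadratic, then AKKT is decided by linear programming. At an AKKT point that is not KKT, with Lipschitz objective gradients, accuracy $\varepsilon$ requires multipliers of order exactly $\varepsilon^{-\kappa}$, for a computable integer $\kappa\le N$.
3. For two shared convex quadratic constraints, the question is $\exists\mathbb R$-complete, hence NP-hard. So is the question whether the stopping test with a fixed tolerance in $(0,1)$ is satisfied anywhere. For quadratic games, deciding whether *all* solutions are AKKT is $\forall\exists\mathbb R$-complete.
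4. Among classes of quadratic games defined by bounds on the number of players (at least two) and of constraints per player, recognition is polynomial if the second bound is one or both are finite. It is $\exists\mathbb R$-complete otherwise.

The closest complexity results we know concern finite games. Their equilibrium sets are universal [9], and both exact decision problems about equilibria [18] and the recognition of trembling-hand perfect equilibria [12] are $\exists\mathbb R$-complete. Our hard instances with two constraints differ in two ways. Their solution sets are explicit linear subspaces, so the difficulty lies entirely in the optimality condition. Also, the hardness survives a constant tolerance, because the KKT residual places no bound on the multipliers. Equilibria without exact multipliers are known to occur stably when constraints are shared [10].

Section 2 fixes definitions and lists the results we quote. Section 3 treats coalitions, and Section 4 treats one quadratic constraint per player. Section 5 contains the main construction. The dichotomy is proved in Section 6, and Section 7 has closing remarks.

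Norms are Euclidean, $a_+=\max\{0,a\}$, and vector inequalities are componentwise. The polar of a cone $C$ is $C^\circ=\{y:\langle y,w\rangle\le0\ \ \forall w\in C\}$.

## 2 Preliminaries

We use the AKKT-GNEP concept of [6], with nonnegative multipliers throughout.

**Definition 2.1.** A pair $(x,\lambda)$ with $\lambda\ge0$ is an *$\varepsilon$-KKT pair* if, for all $v$ and $i$,

$$\Big\|\nabla_{x^v}f^v(x)+\sum_{j}\lambda^v_j\nabla_{x^v}g^v_j(x)\Big\|\le\varepsilon,\qquad |\min\{\lambda_i^v,-g_i^v(x)\}|\le\varepsilon .$$

A feasible point $\bar x$ is *AKKT* if for every $\varepsilon>0$ there is an $\varepsilon$-KKT pair with $\|x-\bar x\|\le\varepsilon$.

Given a feasible $\bar x$, we write

$$c^v:=-\nabla_{x^v}f^v(\bar x),\qquad K^v(x):=\Big\{\sum_{i:\,g^v_i(\bar x)=0}\lambda_i\nabla_{x^v}g_i^v(x):\lambda_i\ge0\Big\},$$

$$R(x):=\max_v \operatorname{dist}(c^v,K^v(x)),\qquad D:=\{v:c^v\notin K^v(\bar x)\}.$$

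Thus $D$ is the set of players whose KKT conditions fail at $\bar x$. The linearized cone of player $v$ is $L^v:=K^v(\bar x)^\circ$.

**Lemma 2.1.** *A feasible point $\bar x$ is AKKT if and only if $R(x^k)\to0$ for some sequence $x^k\to\bar x$.*

*Proof.* Along a sequence $x^k\to\bar x$, the second residual in Definition 2.1 tends to zero automatically for constraints active at $\bar x$. For the other constraints it does so exactly when their multipliers tend to zero, and those multipliers may then be replaced by zero. Finally, $\nabla_{x^v}f^v(x^k)\to-c^v$. □

For $v\notin D$, constant multipliers give $\operatorname{dist}(c^v,K^v(x))\to0$ as $x\to\bar x$. Only the players in $D$ matter.

In complexity statements, all data are rational and written in binary. The classes $\exists\mathbb R$ and $\forall\exists\mathbb R$ consist of the problems reducible in polynomial time to deciding existential, respectively universal-existential, sentences over the reals. One has $\mathrm{NP}\subset\exists\mathbb R$. We quote three facts.

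**(F1)** Given signs $\sigma_{ijk}\in\{\pm1\}$, it is $\exists\mathbb R$-complete to decide whether there are points $\pi_i\in\mathbb R^2$ with $\sigma_{ijk}\det(\pi_j-\pi_i,\pi_k-\pi_i)>0$ for all $i<j<k$ [17, 20]; see also [16]. These polynomials are homogeneous quadratics, affine in each coordinate. By translation, all coordinates may be required to be positive.

**(F2)** Deciding sentences $\forall\xi\in[0,1]^d\ \exists\eta\in[0,1]^e:\ h(\xi,\eta)=0$, where $h$ is an integer polynomial of bounded degree, is $\forall\exists\mathbb R$-complete [19].

**(F3)** A subset of $\mathbb R$ defined by an existential formula of size $\ell$ and bounded degree can be described by univariate integer polynomials whose degrees and bit sizes are at most $2^{\mathrm{poly}(\ell)}$. Sentences with a fixed number of variables and densely encoded polynomials can be decided in polynomial time [3, Chapter 14].

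## 3 Shared Constraints and Coalitions

In (1.2), neither player can move alone, but both gain by moving together. We show that, for shared constraints, every failure of AKKT involves such a joint move. For $v\in D$ we have $c^v\neq0$, and we put $e^v:=c^v/\|c^v\|$.

**Definition 3.1.** For $\eta\in(0,1)$, let

$$Y_\eta:=\{y\in\mathbb R^n:\ y^v=0\ \text{ for } v\notin D,\quad \langle e^v,y^v\rangle\ge\eta\|y^v\|\ \text{ for } v\in D\}.$$

A feasible point $\bar x$ is *blocked* if, for some $\eta$, there are arbitrarily small nonzero $y\in Y_\eta$ with $\bar x+y$ feasible.

For such a small $y$, every member of the coalition $\{v:y^v\ne0\}$ has $f^v(\bar x^v+y^v,\bar x^{-v})<f^v(\bar x)$.

The next proof is the penalty argument of [1], restricted to a cone as in the multidirectional mean value inequalities of [8].

**Theorem 3.1.** *Suppose that the constraints are shared. A feasible point that is not blocked is AKKT.*

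*Proof.* Fix $\eta\in(0,1)$. Put $\ell(y):=\sum_{v\in D}\langle e^v,y^v\rangle$ and $P(x):=\frac12\|g(x)_+\|^2$. On the closed convex cone $Y_\eta$ we have $\ell(y)\ge\eta\|y\|$. Since $\bar x$ is not blocked, there is $\delta>0$ such that $0$ is the only zero of $P(\bar x+\cdot)$ in the compact set $\{y\in Y_\eta:\ell(y)\le\delta\}$.

Let $y_\rho$ minimize $\rho P(\bar x+y)-\ell(y)$ over this set. Comparison with $y=0$ gives $P(\bar x+y_\rho)\le\delta/\rho$, so $y_\rho\to0$ as $\rho\to\infty$. For large $\rho$, we have $\ell(y_\rho)<\delta$, and only constraints active at $\bar x$ can be violated at $\bar x+y_\rho$. Hence

$$w^v:=\rho\nabla_{x^v}P(\bar x+y_\rho)\in K^v(\bar x+y_\rho).$$

Every element of $Y_\eta$ is a feasible direction at $y_\rho$. Therefore, for $v\in D$,

$$\langle w^v,y^v\rangle\ge\langle e^v,y^v\rangle\quad\text{whenever}\quad\langle e^v,y^v\rangle\ge\eta\|y^v\|.$$

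Write $w^v=\alpha e^v+u$ with $u\perp e^v$. The choice $y^v=e^v$ gives $\alpha\ge1$. If $u\ne0$, the choice $y^v=\eta e^v-\sqrt{1-\eta^2}\,u/\|u\|$ gives $\sqrt{1-\eta^2}\,\|u\|\le\eta\alpha$. In either case,

$$\operatorname{dist}(e^v,K^v(\bar x+y_\rho))\le\|u\|/\alpha\le\eta/\sqrt{1-\eta^2}.$$

Let $\eta\to0$, choosing $\rho$ so large that $\|y_\rho\|\le\eta$, and apply Lemma 2.1. □

Suppose there are weights $r_v>0$ with $\sum_v r_v\langle c^v,x^v-\bar x^v\rangle\le0$ for all feasible $x$. Then $\bar x$ is not blocked, so Theorem 3.1 contains [6, Theorem 5.3] and its weighted version.

The theorem also applies to *strong equilibria* in the sense of Aumann [2]. These are the feasible points at which no coalition has a jointly feasible deviation that strictly benefits all its members.

**Corollary 3.1.** *If the constraints are shared and each $f^v$ depends only on $x^v$, then every strong equilibrium is AKKT.*

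*Proof.* At a blocked point, the coalition described after Definition 3.1 has such a deviation. □

**Theorem 3.2.** *Suppose that there is a single shared constraint $g:\mathbb R^n\to\mathbb R$, convex and real analytic. A solution is AKKT if and only if it is not blocked.*

*Proof.* By Theorem 3.1, we only need to consider a blocked solution $\bar x$. Let $y$ be as in Definition 3.1. Each player in $D$ is at a minimizer that is not a KKT point, so $g(\bar x)=0$ and $\nabla_{x^v}g(\bar x)=0$ for $v\in D$. Thus $\langle\nabla g(\bar x),y\rangle=0$.

Convexity and $g(\bar x+y)\le0$ now force $g$ to vanish on the segment $[\bar x,\bar x+y]$. By analyticity it vanishes on the whole line. A finite convex function that is constant on a line is constant on every parallel line, so

$$\sum_v\langle\nabla_{x^v}g(x),y^v\rangle=0\quad\text{for all }x.$$

At each $x$, some player with $y^v\ne0$ therefore has $y^v\in K^v(x)^\circ$. For that player, $\operatorname{dist}(c^v,K^v(x))\ge\eta\|c^v\|$. Hence $R$ is bounded away from zero. □

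**Example 3.1** (Theorem 3.2 fails for two constraints). Add to (1.2) a third player with variable $t$ and zero objective. Replace the constraint by $(x^1-x^2+t)^2\le0$ and $(x^1-x^2-t)^2\le0$. The origin is a solution, blocked in the direction $(-1,-1,0)$. At $(0,0,\tau)$ with $\tau\ne0$ we have $K^1=K^2=\mathbb R$, so the origin is AKKT.

## 4 One Quadratic Constraint per Player

In this section the constraints need not be shared or convex. We assume the following at the feasible point $\bar x$.

**(Q)** Each player $v$ has at most one active constraint that is not affine. It is quadratic and is denoted by $\hat g^v$. If there is none, we put $\hat g^v:=0$.

Write $\nabla_{x^v}\hat g^v(\bar x+d)=a^v+A^vd$. Let $C^v$ be the cone generated by the partial gradients of the active affine constraints of player $v$. Then

$$K^v(\bar x+d)=C^v+\mathbb R_+(a^v+A^vd).$$

**Definition 4.1.** An *obstruction* consists of a nonempty set $S$ of players and directions $y^v\in L^v$ with $\langle c^v,y^v\rangle>0$ for $v\in S$, such that

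$$\sum_{v\in S}\langle\nabla_{x^v}\hat g^v(x),y^v\rangle\le0\quad\text{for all }x\text{ near }\bar x .$$

For example, $y^1=y^2=-1$ is an obstruction in (1.2).

For $S\subset D$, consider the homogeneous linear system in $(d,w,s)$ given by

$$A^vd+w^v=s_vc^v,\qquad w^v\in K^v(\bar x),\qquad s_v\ge0\qquad(v\in S).\tag{$P_S$}$$

Define a decreasing chain of sets of players by

$$S_1:=D,\qquad S_{j+1}:=\{v\in S_j:\ s_v=0\text{ in every solution of }(P_{S_j})\}.$$

The chain assigns the players to different infinitesimal scales. This device is familiar from lexicographic probability systems [4], and the length of the chain plays the role of the singularity degree in [21].

**Theorem 4.1.** *Under (Q), the following are equivalent:*

*(i) $\bar x$ is AKKT;*

*(ii) there is no obstruction;*

*(iii) $-a^v\in C^v$ for all $v\in D$, and $S_{N+1}=\emptyset$.*

*For rational $\bar x$, $c^v$ and constraint coefficients, these conditions can be decided in polynomial time.*

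*Proof.* (i)⇒(ii). Suppose there is an obstruction. At each $x$ near $\bar x$, some $v\in S$ has $\langle\nabla_{x^v}\hat g^v(x),y^v\rangle\le0$, and so $y^v\in K^v(x)^\circ$. Hence $R(x)\ge\min_{v\in S}\langle c^v,y^v\rangle/\|y^v\|>0$.

(ii)⇒(iii). Let $v\in D$. By Farkas' lemma there is $y\in L^v$ with $\langle c^v,y\rangle>0$. If $-a^v\notin C^v$, there is also $y'\in(C^v)^\circ$ with $\langle a^v,y'\rangle<0$. For small $\tau>0$, the direction $y+\tau y'$ is then an obstruction with $S=\{v\}$. So $-a^v\in C^v$.

If $S_{N+1}\ne\emptyset$, then $S:=S_j=S_{j+1}\neq\emptyset$ for some $j$. The polyhedral cone

$$M:=\{(A^vd+w^v)_{v\in S}:\ d\in\mathbb R^n,\ w^v\in K^v(\bar x)\}$$

is then disjoint from the polytope $\{(s_vc^v)_{v\in S}:s\ge0,\ \sum_v s_v=1\}$. Strict separation gives $y\in M^\circ$ with $\langle c^v,y^v\rangle>0$ for all $v\in S$. The inclusion $y\in M^\circ$ means that $y^v\in L^v$ and $\sum_{v\in S}(A^v)^Ty^v=0$. Since $\langle a^v,y^v\rangle\le0$, this is an obstruction.

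(iii)⇒(i). Let $\kappa$ be the number of nonempty sets in the chain. Sums of solutions of $(P_{S_j})$ are solutions. Thus for $j\le\kappa$ there is a solution $(d_j,w_j,s_j)$ with $s_{j,v}>0$ exactly for $v\in S_j\setminus S_{j+1}$. Put

$$d(\tau):=\tau d_1+\tau^2d_2+\dots+\tau^\kappa d_\kappa .$$

For $v\in S_j\setminus S_{j+1}$ we obtain

$$A^vd(\tau)+\sum_{i\le j}\tau^iw_i^v=\tau^js_{j,v}c^v+O(\tau^{j+1}).$$

Write $w_i^v=b_i+\alpha_ia^v$ with $b_i\in C^v$ and $\alpha_i\ge0$. The left-hand side equals

$$\big(a^v+A^vd(\tau)\big)+\Big[\sum_{i\le j}\tau^ib_i+\Big(1-\sum_{i\le j}\tau^i\alpha_i\Big)(-a^v)\Big].$$

The bracket lies in $C^v$ for small $\tau>0$. Dividing by $\tau^js_{j,v}$ gives

$$\operatorname{dist}\big(c^v,K^v(\bar x+d(\tau))\big)=O(\tau),\quad\text{with multipliers of size }O(\tau^{-j}).\tag{4.1}$$

Lemma 2.1 yields (i).

Finally, computing $D$ and checking (iii) takes $O(N^2)$ linear feasibility problems, all built directly from the input. □

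The number $\kappa$ also determines the size of the multipliers. Let $\Lambda(\varepsilon)$ be the infimum of $\|\lambda\|$ over all $\varepsilon$-KKT pairs with $\|x-\bar x\|\le\varepsilon$.

**Theorem 4.2.** *Assume (Q), and let the gradients of the objectives be locally Lipschitz. If $\bar x$ is AKKT but not KKT, then $\Lambda(\varepsilon)=\Theta(\varepsilon^{-\kappa})$ as $\varepsilon\downarrow0$, where $\kappa\in\{1,\dots,N\}$ is the number of nonempty sets $S_j$.*

*Proof.* Use (4.1) for $v\in D$ and constant multipliers for $v\notin D$. This gives an $O(\tau)$-KKT pair at distance $O(\tau)$ from $\bar x$ with $\|\lambda\|=O(\tau^{-\kappa})$, which proves the upper bound.

Conversely, take an $\varepsilon$-KKT pair at $\bar x+d$ with $\|d\|\le\varepsilon$ and $\varepsilon$ small. The multipliers of constraints inactive at $\bar x$ are at most $\varepsilon$. So, for $v\in D$, the multiplier $\mu_v$ of $\hat g^v$ satisfies

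$$\mu_v(a^v+A^vd)+b^v=c^v+O(\varepsilon)\quad\text{for some }b^v\in C^v.$$

Since $c^v$ has positive distance from $K^v(\bar x)$, the quantity $\mu_v\|A^vd\|$ is bounded below by a positive constant. Thus $s_v:=1/\mu_v=O(\varepsilon)$. With $w^v:=a^v+s_vb^v\in K^v(\bar x)$, we get

$$A^vd+w^v-s_vc^v=O(\varepsilon s_v).$$

By Hoffman's error bound [13], the distance to the solution set of a consistent linear system is at most a constant times the residual. Apply this to $(P_{S_j})$, whose solutions have $s_v=0$ on $S_{j+1}$. It gives

$$\max_{v\in S_{j+1}}s_v=O\Big(\varepsilon\max_{v\in S_j}s_v\Big)\qquad(j<\kappa).$$

Therefore $s_v=O(\varepsilon^\kappa)$ for $v\in S_\kappa$, which is the lower bound. □

**Example 4.1** (The exponent $N$ occurs). Player $v<N$ controls $(x^v_1,x^v_2)$, player $N$ controls $x^N_1$, and $f^v=-x^v_1$. Put $z_1=x^1_1$ and $z_v=x^v_1+x^{v-1}_2$ for $v\ge2$. The shared constraint is $\frac12\|z\|^2\le0$.

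The origin is a solution, since no player can move alone. For $S=\{j,\dots,N\}$, the system $(P_S)$ says that $z_v=s_v$ for $v\ge j$ and $z_v=0$ for $v>j$. Hence $S_j=\{j,\dots,N\}$. The origin is AKKT, and $\Lambda(\varepsilon)=\Theta(\varepsilon^{-N})$.

## 5 Two Convex Quadratic Constraints

Two nearly opposite vectors in the plane generate almost a half-plane. Which half-plane it is depends on the sign of their determinant, however small the determinant may be. A player with two variables and two constraints can therefore test a strict bilinear inequality exactly. This is the basis of our construction.

**Definition 5.1.** A *bilinear system* in two vectors of variables $z,z'$ is a finite system

$$z>0,\qquad z'>0,\qquad p_j(z)\,q_j'(z')>q_j(z)\,p_j'(z')\quad(j=1,\dots,J).\tag{5.1}$$

Here $p_j,q_j,p'_j,q'_j$ are nonzero linear forms with nonnegative integer coefficients. For each $j$, at least one of the pairs $(p_j,q_j)$ and $(p'_j,q'_j)$ must be linearly independent.

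The solution set is invariant under separate positive scalings of $z$ and $z'$.

**Lemma 5.1.** *Given integer polynomials $h_1,\dots,h_r$ of bounded degree in $\zeta\in\mathbb R^k$, one can construct in polynomial time a bilinear system, with $z=(z_0,z_1,\dots,z_k,\dots)$, such that*

$$\{(z_1/z_0,\dots,z_k/z_0):(z,z')\text{ solves it}\}=\{\zeta>0:h_1(\zeta)>0,\dots,h_r(\zeta)>0\}.$$

*Proof.* Write $h_i=h_i^+-h_i^-$, where $h_i^\pm$ are nonzero and have nonnegative coefficients. Compute each of these polynomials by a separate circuit of additions and multiplications with inputs $1,\zeta_1,\dots,\zeta_k$. Coefficients are built from their binary expansions. We may assume that each output is a gate.

Represent the inputs by $z_0,\dots,z_k$ and each gate $\gamma$ by a new variable $z_\gamma$. Introduce also $z'_0$, and a variable $z'_\gamma$ for each multiplication gate. For a gate of $h_i^+$ with arguments $\gamma_1,\gamma_2$, impose

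$$\begin{aligned}&(z_{\gamma_1}+z_{\gamma_2})z_0'>z_\gamma z_0' &&\text{for an addition},\\ &z_{\gamma_2}z_0'>z_0z'_\gamma,\qquad z_{\gamma_1}z'_\gamma>z_\gamma z_0' &&\text{for a multiplication}.\end{aligned}$$

For the gates of $h_i^-$, impose the reverse strict inequalities. Finally, require $z_{\gamma^+}z'_0>z_{\gamma^-}z'_0$, where $\gamma^\pm$ is the output of $h_i^\pm$. All these inequalities conform to Definition 5.1.

Normalize $z_0=z'_0=1$ and let $\zeta=(z_1,\dots,z_k)$. Addition and multiplication are increasing on positive numbers. By induction over the gates, every solution therefore satisfies

$$h_i^+(\zeta)>z_{\gamma^+}>z_{\gamma^-}>h_i^-(\zeta).$$

Conversely, let $\zeta>0$ satisfy all $h_i(\zeta)>0$. Choose the gate variables in order, each as $1-\tau$ times its upper bound or $1+\tau$ times its lower bound. As $\tau\downarrow0$, the outputs tend to $h_i^\pm(\zeta)$. So the output inequalities hold for small $\tau$. □

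We now associate a game $\Gamma$ with the system (5.1). It has three kinds of players:

- for each coordinate of $z$, a scalar player with variable $\alpha_i$ and objective $-\alpha_i$;
- for each coordinate of $z'$, a scalar player with variable $\alpha'_i$ and objective $-\alpha'_i$;
- for each $j$, a planar player with variables $(y^j_1,y^j_2)$ and objective $y^j_2-y^j_1$.

Identifying linear forms with their coefficient vectors, put

$$Z(x):=\alpha+\sum_j(y_1^jp_j+y_2^jq_j),\qquad Z'(x):=\alpha'-\sum_j(y^j_1p'_j+y^j_2q'_j),$$

where $x=(\alpha,\alpha',y)$. All players share the two convex constraints

$$g_1(x):=\tfrac12\|Z(x)\|^2\le0,\qquad g_2(x):=\tfrac12\|Z'(x)\|^2\le0.$$

Both constraints are active at every feasible point, and the objectives are linear. Hence $R$ does not depend on $\bar x$.

**Lemma 5.2.** *Every feasible point of $\Gamma$ is a solution. For every $x\in\mathbb R^n$, we have $R(x)=0$ if $(Z(x),Z'(x))$ solves (5.1), and $R(x)\ge1$ otherwise.*

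*Proof.* Any unilateral move changes $Z$ or $Z'$. For planar players, this is the independence requirement in Definition 5.1. So at a feasible point each player's feasible set is a singleton, and the point is a solution.

Let $z=Z(x)$ and $z'=Z'(x)$. The player controlling $\alpha_i$ has $c^v=1$ and $K^v(x)=\mathbb R_+z_i$. The distance between them is $0$ if $z_i>0$ and $1$ otherwise. The same holds for $\alpha'_i$. We may thus assume that $z>0$ and $z'>0$.

Fix $j$. Let $p,q,p',q'>0$ be the values of its four forms, and put $\Delta:=pq'-qp'$. The planar player has $c^v=(1,-1)$, and its cone is generated by $(p,q)$ and $-(p',q')$. If $\Delta>0$, then

$$(1,-1)=\frac{p'+q'}{\Delta}(p,q)-\frac{p+q}{\Delta}(p',q')\in K^v(x).$$

If $\Delta\le0$, then $(q,-p)\in K^v(x)^\circ$, and so

$$\operatorname{dist}(c^v,K^v(x))\ge\frac{p+q}{\sqrt{p^2+q^2}}\ge1.\qquad\square$$

**Theorem 5.1.** *Consider jointly convex games with linear objectives, two shared quadratic constraints and at most two variables per player, whose feasible set is a linear subspace consisting of solutions. It is $\exists\mathbb R$-hard to distinguish case (a) from case (b):*

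*(a) every solution is AKKT;*

*(b) there is no $\varepsilon$-KKT pair with $\varepsilon<1$.*

*Proof.* By (F1) and Lemma 5.1, solvability of (5.1) is $\exists\mathbb R$-hard. Consider the game $\Gamma$.

Suppose $(z,z')$ solves (5.1) and $\bar x$ is feasible. At $x=\bar x+\tau(z,z',0)$ we have $(Z,Z')=\tau(z,z')$. Thus $R(x)=0$ for all $\tau>0$, and (a) holds.

If (5.1) has no solution, then $R\ge1$ everywhere. Every $\varepsilon$-KKT pair of $\Gamma$ has $R(x)\le\varepsilon$, so (b) holds. □

The existence of an $\varepsilon$-KKT pair is an existential sentence. It is therefore $\exists\mathbb R$-complete for each fixed rational $\varepsilon\in(0,1)$.

**Remark 5.1.** Slater's condition does not remove the hardness. Add a player with variable $t$ and zero objective, and replace $g_i$ by $g_i+t$. The origin remains a solution, and the other players' partial gradients are unchanged. So the origin is AKKT if (5.1) is solvable, and (b) holds otherwise.

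Even in case (a), the stopping test may be out of numerical reach. We use repeated squaring, as in the lower bounds for coordinates of order types [11].

**Theorem 5.2.** *For each $k\ge1$ there is a game as in Theorem 5.1(a), with $4k+4$ players and with the coefficients of $Z$ and $Z'$ in $\{0,\pm1,2\}$, in which every $\frac12$-KKT pair satisfies $\|\lambda\|>2^{2^k-1}$.*

*Proof.* Take the variables $z_0,\dots,z_{k+1}$ and $z'_0,\dots,z'_k$, with the inequalities

$$z_0z'_0>2z_1z'_0,\qquad z_iz'_0>z_0z'_i,\qquad z_iz'_i>z_{i+1}z'_0\qquad(i=1,\dots,k).$$

This system is solvable, and its game has $(k+2)+(k+1)+(2k+1)$ players. The ratios $t_i=z_i/z_0$ of any solution satisfy $t_1<\frac12$ and $t_{i+1}<t_i^2$. Hence $t_{k+1}<2^{-2^k}$.

At a $\frac12$-KKT pair, $(z,z')=(Z(x),Z'(x))$ solves the system by Lemma 5.2. Moreover, $g_1(x)\le\frac12$ gives $z_0\le1$, so $z_{k+1}<2^{-2^k}$. The multiplier $\mu$ that the player controlling $\alpha_{k+1}$ attaches to $g_1$ satisfies $|\mu z_{k+1}-1|\le\frac12$. The bound follows. □

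With 48 players, the bound is $2^{2047}$, which exceeds the range of double precision arithmetic.

We next show that the AKKT points can form an essentially arbitrary part of the solution set.

**Theorem 5.3.** *Let $F\subset[0,1]^d$ be a closed semialgebraic set defined over $\mathbb Q$. There is a jointly convex quadratic game, with variables including $\xi\in\mathbb R^d$, that has the following properties:*

*(i) its constraints are two convex quadratics and the bounds $0\le\xi\le1$;*

*(ii) every feasible point is a solution, and every $\xi\in[0,1]^d$ occurs in one;*

*(iii) a solution is AKKT if and only if $\xi\in F$.*

*Moreover, deciding whether every solution of a quadratic game is AKKT is $\forall\exists\mathbb R$-complete, already for games of this form.*

*Proof.* By the finiteness theorem for closed semialgebraic sets, $F=\bigcup_i\bigcap_j\{\xi\in[0,1]^d:h_{ij}(\xi)\ge0\}$ with rational polynomials $h_{ij}$. Scale them so that $h_{ij}\le1$ on the cube. Let $h(\xi,\eta)$ be $\prod_i\sum_j(h_{ij}(\xi)-\eta_{ij})^2$, with denominators cleared. Then

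$$F=\{\xi\in[0,1]^d:\ h(\xi,\eta)=0\text{ for some }\eta\in[0,1]^e\}.\tag{5.2}$$

Apply Lemma 5.1 to the open set

$$O:=\{(\zeta,\delta,\eta):\ \zeta\in(0,1)^d,\ \eta\in(0,1)^e,\ \delta>h(\zeta,\eta)^2\},$$

with $z_1,\dots,z_{d+1}$ representing $(\zeta,\delta)$, and form $\Gamma$. Add $d$ scalar players with variables $\xi_i$ and zero objectives, together with the shared bounds on $\xi$. Put $\xi_{d+1}:=0$.

For $i=1,\dots,d+1$, add a player with variables $(u^i_1,u^i_2)$ and objective $-u^i_1-\xi_iu^i_2$. Modify $Z$ by adding $u^i_1$ to its coordinate $0$ and $u^i_2$ to its coordinate $i$. At a feasible point, only the players with zero objective can move alone. Hence (i) and (ii) hold.

The player controlling $u^i$ has $c^v=(1,\xi_i)$ and $K^v(x)=\mathbb R_+(z_0,z_i)$. The original players have the cones computed in Lemma 5.2, and any small value of $(Z,Z')$ is reached by a small change of $(\alpha,\alpha')$. A solution is therefore AKKT if and only if the bilinear system has solutions tending to zero with

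$$z_i/z_0\to\xi_i\qquad(i=1,\dots,d+1).$$

By scaling, the requirement that they tend to zero can be dropped. The condition then says that $O$ contains a sequence with $\zeta\to\xi$ and $\delta\to0$. By continuity of $h$ and compactness of $[0,1]^e$, this is equivalent to $\xi\in F$.

Starting from (5.2) with $h$ of bounded degree, the construction takes polynomial time. Hardness follows from (F2).

For membership, the property states that for all $\bar x$ and all $\varepsilon>0$, one of three things holds: $\bar x$ is infeasible, some player has a better feasible choice, or there is an $\varepsilon$-KKT pair within distance $\varepsilon$ of $\bar x$. This is a universal-existential sentence. □

## 6 The Complexity Dichotomy

Let $N_0\in\{2,3,\dots,\infty\}$ and $m_0\in\{1,2,\dots,\infty\}$. The problem $\mathrm{AKKT}(N_0,m_0)$ takes as input a quadratic game with at most $N_0$ players and at most $m_0$ constraints per player, together with a feasible rational point $\bar x$. It asks whether $\bar x$ is AKKT. The number of variables is unrestricted.

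**Theorem 6.1.** *The problem $\mathrm{AKKT}(N_0,m_0)$ is solvable in polynomial time if $m_0=1$, or if $N_0$ and $m_0$ are both finite. In every other case it is $\exists\mathbb R$-complete. Hardness holds even for jointly convex games with linear objectives in which $\bar x$ is known to be a solution.*

*Proof.* **Polynomial cases.** The case $m_0=1$ is covered by Theorem 4.1.

Let $N_0$ and $m_0$ be finite. The vector $\lambda$ of multipliers of the active constraints then has bounded dimension. Stack the vectors $\sum_i\lambda^v_i\nabla_{x^v}g_i^v(\bar x+d)-c^v$ as $b(\lambda)+M(\lambda)d$, where $b$ and $M$ are affine in $\lambda$. By Lemma 2.1, AKKT holds exactly when the infimum over $\lambda\ge0$ of

$$\min_d\big(\|d\|^2+\|b+Md\|^2\big)=b^T(I+MM^T)^{-1}b=\frac{\det(I+MM^T+bb^T)}{\det(I+MM^T)}-1$$

is zero. Both determinants have degree at most $2n$ in a bounded number of variables, so interpolation computes them in polynomial time. The resulting sentence is decided by (F3).

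**Membership in $\exists\mathbb R$.** We eliminate an infinitesimal quantifier, as in [7]. Let $E$ be the set of $\varepsilon>0$ for which an $\varepsilon$-KKT pair exists within distance $\varepsilon$ of $\bar x$. This set is nonempty and upward closed.

By (F3) and Cauchy's root bound, $\inf E$ is either zero or larger than $\varepsilon_0:=2^{-2^{T}}$, where $T$ is polynomial in the input size. Thus $\bar x$ is AKKT exactly when $\varepsilon_0\in E$. Since $\varepsilon_0$ is defined by $T$ squarings, this is an existential sentence of polynomial size.

**Hardness.** Theorem 5.1 covers $N_0=\infty$ and $m_0\ge2$. It remains to treat two players with arbitrarily many constraints. We first use constraints that are not shared.

Given (5.1), let $u=(z,z')$ and introduce $y^j\in\mathbb R^2$ for each $j$. Put

$$U_j:=(p_j(z),q_j(z))+y^j,\qquad U'_j:=(p'_j(z'),q'_j(z'))-y^j.$$

List the coordinates of $u$, $U_j$ and $U'_j$, together with $-y^j_1$ and $y^j_2$, as linear forms $\ell_i(y,u)=\ell^1_i(y)+\ell^2_i(u)$. Introduce two scalars $\alpha_i,\beta_i$ for each form.

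Player 1 controls $(y,\alpha)$ and minimizes $\sum_j(y^j_2-y^j_1)-\sum_i\alpha_i$ subject to

$$\tfrac12\|U_j\|^2\le0,\qquad\tfrac12\|U_j'\|^2\le0,\qquad\tfrac12(\alpha_i+\beta_i+\ell_i^2(u))^2\le0\qquad\text{for all }i,j.$$

Player 2 controls $(u,\beta)$ and minimizes $\sum_i\beta_i$ subject to

$$\tfrac12(\alpha_i+\beta_i-\ell^1_i(y))^2\le0\qquad\text{for all }i.$$

At the origin, each objective is constant on its player's feasible set, so the origin is a solution.

Each cone $K^v(x)$ is a product over the blocks $y^j,\alpha_i$ or $u,\beta_i$. The scalar blocks show that $R(x)<1$ implies

$$-\ell^2_i(u)<\alpha_i+\beta_i<\ell^1_i(y)\quad\text{for all }i.\tag{6.1}$$

In particular, all the forms $\ell_i$ are positive. The planar computation in Lemma 5.2 then gives

$$U_{j,1}U'_{j,2}>U_{j,2}U'_{j,1}\quad\text{for all }j.\tag{6.2}$$

Since $y^j_1<0<y^j_2$, it follows that

$$p_jq'_j>U_{j,1}U'_{j,2}>U_{j,2}U'_{j,1}>q_jp'_j.$$

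So $u$ solves (5.1).

Conversely, let $u$ solve (5.1). Take $y^j=(-\tau,\tau)$ with $\tau>0$ small, so that all $\ell_i$ are positive and (6.2) holds. Then choose $\alpha,\beta$ satisfying (6.1). We have $R=0$ at this point and at all its positive multiples. Thus the origin is AKKT exactly when (5.1) is solvable.

To share the constraints, add to each constraint function a separate new variable, controlled by the *other* player and absent from the objectives. Impose all the resulting convex constraints on both players. The origin is still a solution.

In an AKKT sequence, stationarity in the new variables forces each player's multipliers for the opponent's constraints to tend to zero. These multipliers can therefore be discarded. Conversely, an AKKT sequence of the previous game extends by zeros. So the answer is unchanged. □

The last result shows that "quadratic" cannot be replaced by "cubic" in the polynomial case $m_0=1$, unless $\mathrm P=\exists\mathbb R$.

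**Theorem 6.2.** *Deciding whether a given solution is AKKT is $\exists\mathbb R$-hard for player convex games with scalar players, linear objectives and one shared cubic constraint.*

*Proof.* Write an instance of (F1) as $h_i(\zeta)>0$ for all $i$. Give each coordinate of $\zeta$ to a player with zero objective. For each $i$, add two players with variables $\alpha_i,\beta_i$ and objectives $-\alpha_i,\beta_i$, respectively. The shared constraint is

$$\sum_i\Big(\tfrac12(\alpha_i+\beta_i)^2+\alpha_ih_i(\zeta)\Big)\le0.$$

It is convex in each variable separately, and the origin is a solution.

Here $R(x)=0$ if $-h_i(\zeta)<\alpha_i+\beta_i<0$ for all $i$, and $R(x)=1$ otherwise. Since the $h_i$ are homogeneous, points with $R=0$ accumulate at the origin exactly when the instance is solvable. □

## 7 Conclusions

For one shared convex analytic constraint, the failure of AKKT discovered in [6] is exactly the existence of a blocking coalition. For one quadratic constraint per player, it has a linear certificate. With two shared convex quadratic constraints, no criterion checkable in polynomial time exists unless $\mathrm P=\exists\mathbb R$.

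Theorems 4.2 and 5.2 add a practical warning. A method that stops on the KKT residual may be unable to stop in floating point arithmetic even when every solution is AKKT, because the required multipliers are too large.

These are worst-case statements about degenerate games. The global gap in Theorem 5.1(b) also relies on unbounded feasible sets, since a jointly convex game with a nonempty compact feasible set has a variational equilibrium. The hardness of recognizing a given solution is local and persists when inactive bounds are added.

Our dichotomy counts affine constraints together with quadratic ones. We leave open the complexity when the numbers of players and of quadratic constraints per player are fixed and at least two, while the number of affine constraints is unrestricted.
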